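# Compressed Learning with Regular Concepts: A Second Moment Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of Lv, Zhang, Wang, Wang and Zhang for the voted perceptron trained on randomly projected data. The progress made by a perceptron update is bounded below by a single projected inner product, and only the mean and variance of that product are needed. The proof of the main theorem uses no Johnson–Lindenstrauss lemma, Chernoff bound, union bound or external mistake bound. It gives a smaller error under weaker hypotheses, with a projection dimension independent of the sample size. The argument also extends to linearly non-separable data.

## 1 Introduction

In compressed learning, the learner receives a random projection $Rx$ of each example $x$. Arriaga and Vempala [1] showed that a halfspace remains learnable from such data when all margins are bounded away from zero. Lv et al. [8] allowed arbitrarily small margins. Their main theorem [8, Theorem 10] bounds the error of the voted perceptron in terms of a quantile of the margin distribution, called the *robust factor*. This paper gives a simpler proof of that theorem.

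The original proof constructs a set of good matrices. For these, the projected concept rarely errs, it rarely has a small margin, and $m+2$ projected vectors are all short, where $m$ is the sample size. The construction uses the Johnson–Lindenstrauss lemma and a union bound. Two Chernoff bounds then transfer the first two properties to the sample. Finally, a theorem of Freund and Schapire [3] is applied, with separate estimates for typical and atypical samples.

We know of no other proof of the theorem, but two later works are close to ours.

One is by Kabán and Durrant [5], who average the probability of a sign flip over the data and obtain projection dimensions independent of $m$. Their compressive bounds concern empirical risk minimization and contain a VC term of order $\sqrt{k/m}$, where $k$ is the projection dimension. They do not give the theorem of [8], which concerns the perceptron and allows $k>m$.

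The other is by Kamath, Montasser and Srebro [6, Lemma 5], who use the second moment of a projected inner product to transfer the loss of a fixed linear predictor to the projected space. We use the same estimate. To analyze the perceptron, however, the loss of a predictor is not enough. The usual mistake bounds [3, 9] also involve the norms of the examples, which are unbounded after a Gaussian projection.

Our observation is that the margin and the norm of an example need no separate treatment. In the textbook convergence proof for the perceptron [2, Section 5.5.2], they enter only through one inner product. We charge each mistake the *square* of the distortion of this product, telescope, and apply Markov's inequality once. The passage from mistakes to the error of the vote is the argument of Helmbold and Warmuth [4], as used in [3]. Averaging over $R$ before applying Markov's inequality already appears in [8, Proposition 13], for the projected concept rather than the learned classifier. Our contribution is the way these standard ingredients are combined, and each of them is proved below.

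## 2 Preliminaries

The training set $S$ consists of $m\ge1$ independent examples $(x_t,y_t)$ from a distribution $\mathcal D$, with labels in $\{-1,+1\}$. As in [8], the data are normalized, so that $\|x\|\le1$ under $\mathcal D$. We fix a unit vector $w\in\mathbb R^n$. Unless stated otherwise, $y=\operatorname{sign}(w\cdot x)$. The generalization error of a classifier $f$ is
$$\mathrm{err}_{\mathcal D}(f)=\mathbb P_{\mathcal D}\{f(x)\ne y\}.$$

### 2.1 Random Projection

We write $R\sim RP(k,n)$ for a $k\times n$ matrix with independent $N(0,1/k)$ entries, drawn independently of the examples. The symbol $\mathbb E_S$ denotes expectation over the examples with $R$ fixed, and $\mathbb E$ denotes expectation over everything.

We need one well-known fact (see, e.g., [6, 7]). For fixed $a,b\in\mathbb R^n$,
$$\mathbb E[Ra\cdot Rb]=a\cdot b,\qquad \mathbb E\,(Ra\cdot Rb-a\cdot b)^2\le\frac{3\|a\|^2\|b\|^2}{k}.\tag{1}$$
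Indeed, $Ra\cdot Rb$ is the average of $k$ independent copies of $(g\cdot a)(g\cdot b)$, where $g$ is a standard Gaussian vector. Each copy has mean $a\cdot b$. By Cauchy–Schwarz, its second moment is at most $\sqrt{\mathbb E(g\cdot a)^4\,\mathbb E(g\cdot b)^4}=3\|a\|^2\|b\|^2$.

### 2.2 The Voted Perceptron

The algorithm of [3] makes one pass over the projected sample, which is the setting $T=1$ analyzed in [8]. Starting from $v_0=0$, it computes
$$I_t=\mathbf 1\{\operatorname{sign}(v_{t-1}\cdot Rx_t)\ne y_t\},\qquad v_t=v_{t-1}+I_t\,y_tRx_t .$$
Each weight vector receives one vote for every round at the end of which it is held. The output is therefore
$$f(x)=\operatorname{sign}\Big(\sum_{t=1}^m\operatorname{sign}(v_t\cdot Rx)\Big).$$
Any fixed convention $\operatorname{sign}(0)\in\{-1,0,1\}$ may be used.

## 3 Regular Concepts and Robust Factors

**Definition 1 ([8]).** *The pair $(w,\mathcal D)$ is regular if $\mathbb P_{\mathcal D}\{w\cdot x=0\}=0$. For $\epsilon>0$, its robust factor is*
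$$\phi(\epsilon)=\sup\{\ell\in[0,1]:\mathbb P_{\mathcal D}\{|w\cdot x|\le\ell\}\le\epsilon\}.$$

For a regular pair, continuity of measure as $\ell\downarrow0$ and as $\ell\uparrow\phi(\epsilon)$ gives, respectively,
$$0<\phi(\epsilon)\le1\qquad\text{and}\qquad\mathbb P_{\mathcal D}\{|w\cdot x|<\phi(\epsilon)\}\le\epsilon.\tag{2}$$

## 4 Learning Regular Halfspace Concepts

We state the results first and prove them in Section 4.2.

### 4.1 Main Results

**Theorem 2.** *Let $(w,\mathcal D)$ be regular, $R\sim RP(k,n)$, $\epsilon>0$ and $\phi=\phi(\epsilon^2)$.*

*(a) If $k\ge5/\epsilon^2$ and $m+1\ge1/\epsilon^2$, then with probability at least $1-4\epsilon$,*
$$\mathrm{err}_{\mathcal D}(f)\le\frac{3\epsilon}{\phi^2}.$$

*(b) ([8, Theorem 10]) In particular, let $\delta>4\epsilon$, $m+1\ge\frac1{2\epsilon^2}\log\frac8\delta$ and*
$$k\ge\max\Big\{\frac{32}{\phi^2}\log\frac{2}{\epsilon(\delta/4-\epsilon)},\ \frac8{\epsilon^2}\log\frac{2(m+2)}\delta\Big\}.$$
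*Then with probability at least $1-\delta$,*
$$\mathrm{err}_{\mathcal D}(f)\le\frac1{\phi^2}\Big(\frac{16(1+\epsilon)^2+16\delta}{m+1}+40\epsilon+18\delta\Big).$$

*The probabilities are over $(R,S)$. Both parts also hold for the sample-averaged error $\mathbb E_S\,\mathrm{err}_{\mathcal D}(f)$, with probabilities over $R$ alone.*

The last sentence is included because the statement in [8] can be read in either way. The proof given there treats the sample-averaged error.

The theorem follows from a bound in expectation. For $\gamma\in(0,1]$, define the hinge loss and its mean by
$$h(x,y)=\max\{0,\,1-y(w\cdot x)/\gamma\},\qquad L_\gamma=\mathbb E_{\mathcal D}\,h(x,y).$$

**Proposition 3.** *For all $m,k\ge1$ and $\gamma\in(0,1]$, whether or not the labels are given by $w$,*
$$\mathbb E\,\mathrm{err}_{\mathcal D}(f)\le4L_\gamma+\frac1{\gamma^2}\Big(\frac4{m+1}+\frac{19}k\Big).$$

### 4.2 Proofs

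*Proof of Proposition 3.* Run the perceptron for one more round on a fresh example, and let $M=I_1+\dots+I_{m+1}$ be its number of mistakes.

Suppose that $f$ misclassifies a point $(x,y)$. If the vote is not tied, more than half of $v_1,\dots,v_m$ misclassify it. If the vote is tied, at least half of them do, and so does $v_0$, which predicts $\operatorname{sign}(0)=f(x)$. In both cases at least half of $v_0,\dots,v_m$ are wrong. For fixed $R$, the vector $v_{t-1}$ is independent of $(x_t,y_t)$, so its expected error is $\mathbb E_S I_t$. Hence
$$\mathbb E_S\,\mathrm{err}_{\mathcal D}(f)\le\frac{2\,\mathbb E_S M}{m+1}.\tag{3}$$

To count the mistakes, put
$$u=\frac{2w}\gamma,\qquad a_t=y_tx_t,\qquad b_t=2u-a_t,\qquad\Delta_t=Ra_t\cdot Rb_t-a_t\cdot b_t,$$
and let $\Phi_t=\|v_t-Ru\|^2$ and $h_t=h(x_t,y_t)$. At a mistake we have $v_t=v_{t-1}+Ra_t$ and $v_{t-1}\cdot Ra_t\le0$, so
$$\Phi_{t-1}-\Phi_t=Ra_t\cdot Rb_t-2v_{t-1}\cdot Ra_t\ \ge\ a_t\cdot b_t+\Delta_t .$$
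Here $a_t\cdot b_t=4y_t(w\cdot x_t)/\gamma-\|x_t\|^2\ge3-4h_t$. Also $\Delta_t\ge-1-\Delta_t^2/4$, because $(1+\Delta_t/2)^2\ge0$. Therefore
$$2I_t\le\Phi_{t-1}-\Phi_t+4h_t+\Delta_t^2/4 .$$
This also holds when $I_t=0$, since then $\Phi_t=\Phi_{t-1}$. Sum over $t=1,\dots,m+1$, using $\Phi_0=\|Ru\|^2$ and $\Phi_{m+1}\ge0$. Together with (3), this gives, for every $R$,
$$\mathbb E_S\,\mathrm{err}_{\mathcal D}(f)\le\frac{\|Ru\|^2}{m+1}+4L_\gamma+\frac14\,\mathbb E_S\Delta_1^2.\tag{4}$$

Now average over $R$. The vectors $a_1,b_1$ are independent of $R$, with $\|a_1\|\le1$ and $\|b_1\|\le5/\gamma$. By (1),
$$\mathbb E\|Ru\|^2=\frac4{\gamma^2},\qquad\frac14\,\mathbb E\Delta_1^2\le\frac{75}{4k\gamma^2}\le\frac{19}{k\gamma^2},\tag{5}$$
which proves the proposition. ∎

*Proof of Theorem 2.* (a) Take $\gamma=\phi$. Since $y(w\cdot x)=|w\cdot x|$, we have $h(x,y)\le\mathbf 1\{|w\cdot x|<\phi\}$, so $L_\phi\le\epsilon^2$ by (2). Proposition 3 and $\phi\le1$ give
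$$\mathbb E\,\mathrm{err}_{\mathcal D}(f)\le\Big(4+4+\frac{19}5\Big)\frac{\epsilon^2}{\phi^2}\le\frac{12\epsilon^2}{\phi^2}.$$
By Markov's inequality, $\mathrm{err}_{\mathcal D}(f)$ exceeds $3\epsilon/\phi^2$ with probability at most $4\epsilon$. The same holds for $\mathbb E_S\,\mathrm{err}_{\mathcal D}(f)$, which has the same mean.

(b) We may assume $\delta<1$. Then $\log(8/\delta)>2$ and $\log(2(m+2)/\delta)>1$, so the hypotheses of (a) hold. Since $4\epsilon<\delta$ and $3\epsilon\le40\epsilon$, part (a) implies (b). ∎

## 5 Linearly Non-separable Case

Inequality (4) holds for arbitrary labels, so it also gives the non-separable bound of [8, Theorem 17] for the sample-averaged error. The version below omits two of the three conditions on $k$ imposed there, as well as the terms of the bound that are proportional to $\delta$.

**Theorem 4.** *Let the labels be arbitrary. Suppose that $(w,\mathcal D)$ is regular and that $x\mapsto\operatorname{sign}(w\cdot x)$ has error $\eta$. Let $\epsilon>0$, $\delta>8\epsilon$, $\phi=\phi((\epsilon+\eta)^2)$ and $k\ge\frac8{\epsilon^2}\log\frac{2(m+1)}\delta$. With probability at least $1-\delta$ over $R\sim RP(k,n)$,*
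$$\mathbb E_S\,\mathrm{err}_{\mathcal D}(f)\le\frac1{\phi^2}\Big(\frac{4(1+\epsilon)^2}{m+1}+10(\epsilon+\eta)\Big).$$

*Proof.* We may assume $\delta<1$ and $\epsilon+\eta\le1/10$, since otherwise the claim is trivial. We bound the three terms of (4) with $\gamma=\phi$.

The variable $k\|Rw\|^2$ is $\chi^2_k$. The standard Chernoff bound states that $\mathbb P\{\chi_k^2\ge sk\}\le(se^{1-s})^{k/2}$ for $s>1$. For $s=(1+\epsilon)^2\le e^{2\epsilon}$, this is at most $e^{-k\epsilon^2/2}\le\delta/2$. Thus $\|Ru\|^2\le4(1+\epsilon)^2/\phi^2$ except with probability $\delta/2$.

We have $h\le\mathbf 1\{|w\cdot x|<\phi\}$ where $w$ is correct, and $h\le2/\phi$ everywhere. By (2),
$$4L_\phi\le4(\epsilon+\eta)^2+8\eta/\phi\le9(\epsilon+\eta)/\phi^2.$$

Finally, $k\ge8/\epsilon^2$, so (5) shows that $\frac14\mathbb E_S\Delta_1^2$ has mean at most $3\epsilon^2/\phi^2$. It exceeds $\epsilon/\phi^2$ with probability at most $3\epsilon<\delta/2$. Adding the three bounds proves the theorem. ∎

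## 6 Conclusion

The error bound of [8] follows from one telescoping sum and the variance of one projected inner product. Because the distortion is charged quadratically, compression contributes only $O(1/(k\gamma^2))$ to the bound on the expected error. This is small enough for Markov's inequality to give the required confidence. As a by-product, the error bound improves to $3\epsilon/\phi^2$, and any dimension $k\ge5/\epsilon^2$ suffices, whatever the sample size $m\ge1/\epsilon^2-1$ and the robust factor.
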